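\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Regret}{\mathsf{Regret}}
\newcommand{\mRegret}{\overline{\mathsf{Regret}}}
\newcommand{\CCV}{\mathsf{CCV}}
\newcommand{\mCCV}{\overline{\mathsf{CCV}}}
\newcommand{\IGW}{\mathsf{IGW}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Constraint Violation in Contextual Bandits\\ with Adversarial Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

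\begin{document}
\maketitle

\begin{abstract}
We determine the optimal trade-off between regret and constraint violation in
realizable contextual bandits with a cost constraint and adversarial contexts.
With $K$ actions and regression oracles of cumulative squared error $U_T$,
\citet{sarkar2026} obtained $O(\sqrt{KTU_T})$ regret and
$O(\sqrt{KTU_T}\log T)$ cumulative positive expected cost. We give an
oracle-efficient algorithm with the same order of regret and violation
$O(\sqrt{KTU_T\log T})$. If the instance has a Slater margin $\rho>0$, the
violation is also $O(\sqrt{KTU_T\log(2/\rho)})$, although the algorithm does not
know $\rho$. We then prove that these logarithms are necessary. For $K\ge3$ and
function classes of size $N\ge(K\log T)^4$, our upper and lower bounds agree up
to a universal constant in their joint dependence on $K$, $T$, $N$, the
confidence level, the margin, and the permitted regret. A second algorithm
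attains $O(\sqrt{KTU_T})$ regret and $O(\sqrt{KTU_T\log T})$ signed violation
against policies that are feasible only on average over an unknown context
distribution, again with no margin.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a contextual bandit, a learner repeatedly sees side information, takes an
action, and receives feedback about that action alone. Actions often consume a
resource or carry a risk in addition to earning a reward. In the resulting
\emph{constrained} problem \citep{badanidiyuru2014,slivkins2023}, the learner is
judged by two quantities, its regret and its cumulative constraint violation
($\CCV$).

Without a strictly feasible policy, the two are hard to control together,
because a small violation can buy a large reward. \citet{sarkar2026} recently
showed that square-root rates are nevertheless possible, even for adversarial
contexts. Given online regression oracles with cumulative squared error $U_T$,
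their algorithm has regret $O(\sqrt{KTU_T})$ and violation
$O(\sqrt{KTU_T}\log T)$. The regret has the same order as in the unconstrained
problem \citep{foster2020}. Their result leaves open whether the violation must
be of larger order, and if so, by how much.

We show that the correct extra factor is $\sqrt{\log T}$. Our algorithm treats
the cost of exploration and the cost of prediction errors separately. The first
is covered by an allowance in each round. The second determines how fast the
penalty on the constraint may grow, and only this part is paid again each time
the penalty doubles. The lower bound shows that this repeated payment is real:
an adversary can raise the scale of the rewards logarithmically many times and
force new violations at a constant fraction of the scales.
Table~\ref{tab:related} compares our bounds with earlier ones.

\paragraph{Contributions.}
Write $A=\sqrt{KTU_T}$, and let $\rho\ge0$ be the Slater margin of the instance,
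which is unknown and may be zero. For every regret target $R\ge2A$,
Theorem~\ref{thm:main} gives regret at most $R$ and cumulative positive expected
cost
\begin{equation}
O\left(A\sqrt{\log\left(2+\frac{\min\{T,A/\rho\}}{R}\right)}\right).
\label{eq:rate}
\end{equation}
Theorem~\ref{thm:lower} proves a matching lower bound for finite function
classes, for targets up to a constant multiple of $\min\{T,A/\rho\}$. It applies
to all algorithms, whether or not they use regression.
Theorem~\ref{thm:average} extends the margin-free rates, for signed violation,
to the stronger benchmark that is feasible on average over the contexts.

\subsection{Related Work}

\paragraph{Regression reductions.}
The $\mathsf{SquareCB}$ algorithm of \citet{foster2020} combines an online
regression oracle with the inverse gap weighting rule of \citet{abe1999}.
\citet{sarkar2026} add a hinge penalty whose weight is exponential in the
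accumulated predicted violation. We work in their model. We also follow their
plan of proof, in which a per-round decision inequality is summed to give one
inequality for both regret and violation.

\begin{table}[t]
\centering
\caption{Guarantees for constrained contextual bandits, with $A=\sqrt{KTU_T}$.
The $\widetilde O$ entries omit logarithms and the dependence on $K$ and on the
function classes.}
\label{tab:related}
\medskip
\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Work} & \textbf{Regret} & \textbf{Violation} & \textbf{Condition}\\
\midrule
\multicolumn{4}{@{}l}{\emph{Adversarial contexts; benchmark feasible at each
context; sum of positive expected costs}}\\
\citet{sarkar2026} & $O(A)$ & $O(A\log T)$ & No margin\\
\citet{pandit2026} & $O(A/\rho)$ & $O(A)$ & Known margin $\rho$\\
\textbf{Theorem~\ref{thm:main}} & $O(A)$ & $O(A\sqrt{\log T})$ & No margin\\
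\textbf{Theorem~\ref{thm:main}} & $O(A)$ & $O(A\sqrt{\log(2/\rho)})$
 & Unknown margin $\rho$\\
\textbf{Theorem~\ref{thm:lower}} & $O(A)$ required
 & $\Omega(A\sqrt{\log\min\{T/A,1/\rho\}})$ & Any algorithm\\
\midrule
\multicolumn{4}{@{}l}{\emph{Benchmark feasible on average; signed total cost; no
margin}}\\
\citet{slivkins2023} & $\widetilde O(T^{3/4})$ & $\widetilde O(T^{3/4})$
 & Unknown i.i.d.\ law\\
\citet{guo2024} & $\widetilde O(T^{3/4})$ & $\widetilde O(T^{3/4})$
 & Unknown i.i.d.\ law\\
\citet{guo2025} & $\widetilde O(\sqrt T)$ & $\widetilde O(\sqrt T)$
 & Known i.i.d.\ law\\
\textbf{Theorem~\ref{thm:average}} & $O(A)$ & $O(A\sqrt{\log T})$
 & Unknown, changing laws\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Constrained contextual bandits.}
\citet{pandit2026} choose a multiplier afresh in each round by complementary
slackness, subject to a fixed cap $2/\rho$. With a known margin they obtain
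regret $O(A/\rho)$ and violation $O(A)$, and they ask whether knowledge of the
margin can be removed. We use the same selection rule with a cap that is learned
online. Their per-context rates are the case $R\asymp A/\rho$ of
\eqref{eq:rate}.

For i.i.d.\ contexts and a benchmark that is feasible on average,
\citet{slivkins2023} and \citet{guo2024} prove $\widetilde O(T^{3/4})$ bounds
without a margin. \citet{guo2025} reach $\widetilde O(\sqrt T)$ using the context
law and optimistic estimates, and \citet{benyahmed2026} studies
instance-dependent regret. The theorem of \citet{sarkar2026} does not cover this
benchmark, since its comparator must be feasible at every observed context.

\paragraph{Constrained online optimization.}
Exponential penalties were used by \citet{sinha2024} for online convex
optimization with adversarial constraints. \citet{yu2026} treat stochastic
constraints without a margin by subtracting a regularizer from the dual update.
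Our allowance plays a similar role. For noisy constraint values,
\citet{aggarwal2026} uses such a subtraction to obtain $O(\sqrt T)$ expected
regret and $O(\sqrt{T\log T})$ expected signed violation over windows, and proves
this optimal. His lower bound is a single two-point test whose error probability
must be about $R/T$. In our setting, that effect corresponds to the term
$\log(1/\delta)$ already contained in $U_T$. The logarithm in \eqref{eq:rate}
multiplies $U_T$ and remains when the failure probability $\delta$ is constant.

\section{Problem Formulation}
\label{sec:model}

There are $T$ rounds and $K\ge2$ actions. In round $t$, an adversary who knows
the history $\mathcal H_{t-1}$ presents a context $x_t\in\mathcal X$. The learner
picks a distribution $p_t$ in the simplex $\Delta_K$ and draws $a_t\sim p_t$. It
then sees a reward $f_t(x_t,a_t)$ and a cost $g_t(x_t,a_t)$, both in $[-1,1]$.
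We write $h(x)=(h(x,a))_{a\in[K]}$ and $z^+=\max\{z,0\}$. Logarithms are natural
unless a base is shown.

\begin{assumption}[Realizability]
\label{ass:real}
The learner knows classes
$\mathcal F,\mathcal G\subseteq[-1,1]^{\mathcal X\times[K]}$. There are unknown
$f^\star\in\mathcal F$ and $g^\star\in\mathcal G$ such that, given
$\mathcal H_{t-1},x_t,p_t,a_t$, the reward and the cost in round $t$ have means
$f^\star(x_t,a_t)$ and $g^\star(x_t,a_t)$.
\end{assumption}

\subsection{Offline Benchmark}

\begin{definition}[Feasibility and margin]
\label{def:feasible}
A sequence $\mu=(\mu_t)_{t\le T}$ in $\Delta_K$ is \emph{feasible} if
$\ip{g^\star(x_t)}{\mu_t}\le0$ for every $t$. The \emph{margin} of the observed
contexts is
\[
\rho=\min_{t\le T}\max_{a\in[K]}\big(-g^\star(x_t,a)\big).
\]
\end{definition}

Except in Section~\ref{sec:average}, we assume that a feasible sequence exists,
which means $\rho\ge0$. We set $1/\rho=\infty$ when $\rho=0$. A stationary policy
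$\pi$ is identified with the sequence $\mu_t=\pi(\cdot\mid x_t)$. A feasible
sequence of largest total mean reward is obtained by solving a linear program at
each context. It can therefore be taken stationary, and it is then the benchmark
of \citet{sarkar2026}. We denote it by $\mu^\star$.

\subsection{Performance Metrics}

Our main quantities are the regret in conditional means and the sum of positive
expected costs,
\[
\mRegret_t(\mu)=\sum_{\tau=1}^t\ip{f^\star(x_\tau)}{\mu_\tau-p_\tau},
\qquad
\CCV_t^+=\sum_{\tau=1}^t\ip{g^\star(x_\tau)}{p_\tau}^+.
\]
The signed violation $\mCCV_t=\sum_{\tau\le t}\ip{g^\star(x_\tau)}{p_\tau}$ is at
most $\CCV_t^+$. The realized versions are
\[
\Regret_t(\mu)=\sum_{\tau=1}^t
\big(\ip{f^\star(x_\tau)}{\mu_\tau}-f_\tau(x_\tau,a_\tau)\big),
\qquad
\CCV_t=\sum_{\tau=1}^tg_\tau(x_\tau,a_\tau).
\]

\subsection{Online Regression Oracle}

After seeing $x_t$, two regression oracles output vectors
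$\hat f_t,\hat g_t\in[-1,1]^K$. Their errors in round $t$ are
\[
e_{t,f}=\E_{a\sim p_t}\big(\hat f_t(a)-f^\star(x_t,a)\big)^2,
\qquad
e_{t,g}=\E_{a\sim p_t}\big(\hat g_t(a)-g^\star(x_t,a)\big)^2.
\]
The learner knows a number $U_T\ge1$ for which the event
\begin{equation}
\sum_{t=1}^Te_{t,f}\le U_T
\quad\text{and}\quad
\sum_{t=1}^Te_{t,g}\le U_T
\label{eq:oracle}
\end{equation}
has high probability. If $|\mathcal F|,|\mathcal G|\le N$ and $\delta\le1/2$,
exponential weights achieves \eqref{eq:oracle} with probability at least
$1-\delta$ and $U_T=O(\log(N/\delta))$, for adaptively chosen contexts and
actions \citep{foster2020,foster2023}. Throughout, let $A_t=\sqrt{KU_Tt}$. We
will use the two estimates
\begin{equation}
\sum_{\tau=1}^t\frac{KU_T}{A_\tau}\le2A_t,
\qquad
\sum_{\tau=1}^t\big|\ip{\hat g_\tau-g^\star(x_\tau)}{p_\tau}\big|
\le\sqrt{tU_T}\le A_t.
\label{eq:basic}
\end{equation}
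The first follows from $\sum_{\tau\le t}\tau^{-1/2}\le2\sqrt t$. The second holds
on \eqref{eq:oracle} by Cauchy--Schwarz.

\section{Preliminaries}
\label{sec:prelim}

This section concerns a single round, so we omit the time index and the context.

\subsection{Inverse Gap Weighting ($\IGW$)}

Fix predictions $\hat f,\hat g\in\mathbb R^K$ and weights $u,w>0$. For a
multiplier $\lambda\ge0$, define
\begin{equation}
\IGW(\hat f,\hat g;u,w,\lambda)=\arg\max_{p\in\Delta_K}
\Big\{\ip{\hat f-\lambda\hat g}{p}+(u+\lambda w)\sum_{a=1}^K\log p(a)\Big\}.
\label{eq:igw}
\end{equation}
The maximizer $p$ is unique and has positive coordinates. It is characterized by
\begin{equation}
\hat f(a)-\lambda\hat g(a)+\frac{u+\lambda w}{p(a)}=\nu
\qquad\text{for all }a\in[K],
\label{eq:kkt}
\end{equation}
where $\nu$ makes the coordinates sum to one. By the implicit function theorem,
$p$ is continuous in $\lambda$. This is the usual $\IGW$ distribution for the
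score $\hat f-\lambda\hat g$, with a barrier weight that is affine in $\lambda$.

\subsection{An $\IGW$ Inequality with a Cost Allowance}

The following variant of the inequality of \citet{foster2020} explains the affine
weight. The part of the exploration term that grows with $\lambda$ is exactly
$\lambda Kw$. It can thus be read as a relaxation of the constraint by $Kw$,
which we call the \emph{allowance}.

\begin{lemma}
\label{lem:decision}
Let $p=\IGW(\hat f,\hat g;u,w,\lambda)$. For $f,g\in\mathbb R^K$, put
$e_f=\E_{a\sim p}(\hat f(a)-f(a))^2$ and $e_g=\E_{a\sim p}(\hat g(a)-g(a))^2$.
Then every $\mu\in\Delta_K$ satisfies
\begin{equation}
\ip{f}{\mu-p}+\lambda\big(\ip{\hat g}{p}-Kw\big)
\le Ku+\frac{e_f}{4u}+\frac{\lambda e_g}{4w}+\lambda\ip{g}{\mu}.
\label{eq:decision}
\end{equation}
\end{lemma}

\begin{proof}
Let $S=\sum_a\mu(a)/p(a)$. The inner product of \eqref{eq:kkt} with $\mu-p$ gives
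\begin{equation}
\ip{\hat f}{\mu-p}+\lambda\ip{\hat g}{p}
=\lambda\ip{\hat g}{\mu}+(u+\lambda w)(K-S).
\label{eq:identity}
\end{equation}
We have $\sum_a(\mu(a)-p(a))^2/p(a)\le\sum_a\mu(a)^2/p(a)\le S$. Hence
Cauchy--Schwarz and AM--GM give
\[
\ip{f-\hat f}{\mu-p}\le\sqrt{Se_f}\le uS+\frac{e_f}{4u},
\qquad
\ip{\hat g-g}{\mu}\le\sqrt{Se_g}\le wS+\frac{e_g}{4w}.
\]
When these are inserted in \eqref{eq:identity}, the terms containing $S$ cancel
and \eqref{eq:decision} remains.
\end{proof}

We choose $\lambda$ by the capped complementary slackness rule of
\citet{pandit2026}, applied here to the relaxed constraint.

\begin{lemma}
\label{lem:multiplier}
Let $h(\lambda)=\ip{\hat g}{\IGW(\hat f,\hat g;u,w,\lambda)}-Kw$. For every cap
$\beta>0$ there is $\lambda\in[0,\beta]$ with
$\lambda h(\lambda)=\beta\,h(\lambda)^+$.
\end{lemma}

\begin{proof}
If $h(0)\le0$, take $\lambda=0$. Otherwise, if $h(\beta)\ge0$, take
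$\lambda=\beta$. In the remaining case the continuous function $h$ changes sign
on $[0,\beta]$, and we take a zero.
\end{proof}

\section{Algorithm Design and Analysis}
\label{sec:algorithm}

With the multiplier of Lemma~\ref{lem:multiplier}, the left side of
\eqref{eq:decision} is the regret of the round plus a nonnegative term. We call
the running sum of these terms the \emph{credit}. Algorithm~\ref{alg:main} raises
the cap on the multiplier only as far as the credit can pay for future prediction
errors.

\paragraph{Comparison with \citet{sarkar2026}.}
Their penalty doubles whenever the predicted violation grows by a fixed multiple
of $\sqrt{KTU_T}$, and it can double about $\log T$ times. In our algorithm the
allowance contributes $KwT$ to the violation once, while each doubling of the cap
contributes about $U_T/w$. The total is roughly
\[
KwT+\frac{U_T}{w}\log T,
\]
and its minimum over $w$ has order $\sqrt{KTU_T\log T}$. The per-round choice of
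the multiplier is what lets us use an allowance while keeping the credit
nondecreasing. Finally, the number of doublings is not known in advance, so we
let $w$ grow with the square root of the number seen so far. This gives the
adaptation to $\rho$.

\subsection{Construction of the Cap and the Allowance}

Fix $\alpha\ge1$, which sets the regret target. The default is $\alpha=1$. Let
$W_t$ be the credit after round $t$, with $W_0=0$. At the start of round $t$, set
\begin{equation}
\begin{gathered}
Z_t=\alpha A_t+W_{t-1},\qquad
\ell_t=1+\log\frac{Z_t}{\alpha A_t},\\
u_t=\frac{U_T}{2A_t},\qquad
w_t=\frac{U_T\sqrt{\ell_t}}{A_t},\qquad
\beta_t=\frac{2w_tZ_t}{U_T}.
\end{gathered}
\label{eq:parameters}
\end{equation}
With this cap, the coefficient of $e_{t,g}$ in \eqref{eq:decision} is at most
$Z_t/(2U_T)$. So even the entire error budget $U_T$ would cost at most $Z_t/2$.
Staking a fraction of accumulated gains in this way is an idea from coin betting
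\citep{orabona2016}. Once $p_t$ is chosen, we update
\begin{equation}
y_t=\big(\ip{\hat g_t}{p_t}-Kw_t\big)^+,\qquad W_t=W_{t-1}+\beta_ty_t.
\label{eq:credit}
\end{equation}

\begin{algorithm}[t]
\caption{Constrained $\IGW$ with a learned cap}
\label{alg:main}
\DontPrintSemicolon
\KwIn{Regression oracles, error bound $U_T\ge1$, parameter $\alpha\ge1$.}
Set $W_0=0$\;
\For{$t=1,\dots,T$}{
Pass $x_t$ to the oracles and receive $\hat f_t,\hat g_t$\;
Compute $u_t,w_t,\beta_t$ from \eqref{eq:parameters}\;
Choose $\lambda_t\in[0,\beta_t]$ by Lemma~\ref{lem:multiplier}, and let
$p_t=\IGW(\hat f_t,\hat g_t;u_t,w_t,\lambda_t)$\;
Play $a_t\sim p_t$ and give the resulting reward and cost to the oracles\;
Compute $W_t$ from \eqref{eq:credit}\;
}
\end{algorithm}

\paragraph{Computation.}
A round requires one call to each oracle and a scalar root search for
$\lambda_t$. Bisection applies, since it needs only a change of sign. The
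algorithm uses neither $\rho$ nor, apart from the bound $U_T$, the horizon.

\subsection{Analysis: The Regret Decomposition Inequality}

The analysis has two parts. Proposition~\ref{prop:decomposition} shows that a
large credit forces negative regret. Lemma~\ref{lem:violation} shows that a large
violation forces a very large credit. Both are deterministic on the event
\eqref{eq:oracle}.

\begin{proposition}[Regret decomposition]
\label{prop:decomposition}
On the event \eqref{eq:oracle}, for all $t\le T$ and all feasible $\mu$,
\begin{equation}
\mRegret_t(\mu)+\tfrac12W_t\le2\alpha A_t.
\label{eq:decomposition}
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:decision} in round $\tau$. Its last term is nonpositive by
feasibility. By Lemma~\ref{lem:multiplier}, the second term on its left side
equals $\beta_\tau y_\tau$. Since $\lambda_\tau\le\beta_\tau$, the choices
\eqref{eq:parameters} give
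\[
\ip{f^\star(x_\tau)}{\mu_\tau-p_\tau}+W_\tau-W_{\tau-1}
\le\frac{KU_T}{2A_\tau}+\frac{A_\tau}{2U_T}e_{\tau,f}
+\frac{Z_\tau}{2U_T}e_{\tau,g}.
\]
Both $A_\tau$ and $Z_\tau$ are nondecreasing. Summing over $\tau\le t$ and using
\eqref{eq:oracle} and \eqref{eq:basic}, we get
\[
\mRegret_t(\mu)+W_t\le A_t+\tfrac12A_t+\tfrac12Z_t
\le\tfrac{3+\alpha}{2}A_t+\tfrac12W_t.
\]
The claim follows because $\alpha\ge1$.
\end{proof}

\begin{lemma}
\label{lem:violation}
Define
\[
\bar\ell_t=1+\log\Big(1+\max_{1\le\tau\le t}\frac{W_\tau}{\alpha A_\tau}\Big).
\]
On the event \eqref{eq:oracle}, we have
$\CCV_t^+\le\frac{13}{4}A_t\sqrt{\bar\ell_t}$ for all $t\le T$.
\end{lemma}

\begin{proof}
Fix $t$. For $\tau\le t$, let
\[
\xi_\tau=1+\log\Big(1+\frac{W_\tau}{\alpha A_t}\Big),
\qquad
d_\tau=\frac{\beta_\tau y_\tau}{\alpha A_t+W_{\tau-1}}.
\]
Then $\xi_0=1$, $\xi_t\le\bar\ell_t$, and $\xi_\tau-\xi_{\tau-1}=\log(1+d_\tau)$.
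Because $y_\tau\le(1-Kw_\tau)^+$,
\[
0\le d_\tau\le\frac{\beta_\tau y_\tau}{Z_\tau}
\le\frac{2w_\tau(1-Kw_\tau)^+}{U_T}\le\frac1{2KU_T}\le\frac14.
\]
It follows that $\log(1+d_\tau)\ge\frac78d_\tau$. It also follows that
$\xi_\tau\le\frac54\xi_{\tau-1}$, so
$\sqrt{\xi_\tau}\le\frac98\sqrt{\xi_{\tau-1}}$. Therefore
\begin{equation}
\sqrt{\xi_\tau}-\sqrt{\xi_{\tau-1}}
=\frac{\log(1+d_\tau)}{\sqrt{\xi_\tau}+\sqrt{\xi_{\tau-1}}}
\ge\frac{7d_\tau}{17\sqrt{\xi_{\tau-1}}}.
\label{eq:increment}
\end{equation}

Next, let $\psi(z)=(1+z)\sqrt{1+\log(1+z)}$, which is increasing for $z\ge0$.
Since $A_\tau\le A_t$,
\[
\beta_\tau=2\alpha\,\psi\Big(\frac{W_{\tau-1}}{\alpha A_\tau}\Big)
\ge2\alpha\,\psi\Big(\frac{W_{\tau-1}}{\alpha A_t}\Big)
=\frac{2(\alpha A_t+W_{\tau-1})\sqrt{\xi_{\tau-1}}}{A_t}.
\]
Together with \eqref{eq:increment} and $\frac{17}{14}\le\frac54$, this yields
\[
y_\tau\le\frac{A_td_\tau}{2\sqrt{\xi_{\tau-1}}}
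\le\tfrac54A_t\big(\sqrt{\xi_\tau}-\sqrt{\xi_{\tau-1}}\big).
\]
The right side telescopes. Finally,
$\ip{\hat g_\tau}{p_\tau}^+\le y_\tau+Kw_\tau$ and $\ell_\tau\le\bar\ell_t$. Both
estimates in \eqref{eq:basic} now give
\[
\CCV_t^+\le\sum_{\tau=1}^ty_\tau+\sum_{\tau=1}^tKw_\tau+A_t
\le\tfrac54A_t\Big(\sqrt{\bar\ell_t}-1\Big)+2A_t\sqrt{\bar\ell_t}+A_t
\le\tfrac{13}4A_t\sqrt{\bar\ell_t}.\qedhere
\]
\end{proof}

\subsection{Main Result}

\begin{theorem}
\label{thm:main}
Suppose that Assumption~\ref{ass:real} holds and that \eqref{eq:oracle} has
probability at least $1-\delta/3$. Let
\[
H_t=\min\left\{\sqrt{\frac{t}{KU_T}},\ \frac1\rho\right\}.
\]
With probability at least $1-\delta$, Algorithm~\ref{alg:main} with parameter
$\alpha\ge1$ satisfies, for all $t\le T$ and all feasible $\mu$,
\begin{align}
\mRegret_t(\mu)&\le2\alpha\sqrt{KU_Tt},\label{eq:mainregret}\\
\CCV_t^+&\le4\sqrt{KU_Tt\,\log(14+36H_t/\alpha)},\label{eq:mainccv}\\
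\Regret_t(\mu)&\le\mRegret_t(\mu)+2\sqrt{t\log\big(6T/(\delta t)\big)},
\label{eq:realregret}\\
\CCV_t&\le\CCV_t^++2\sqrt{t\log\big(6T/(\delta t)\big)}.\label{eq:realccv}
\end{align}
\end{theorem}

For $\alpha=1$, the regret is at most $2\sqrt{KTU_T}$ and the violation is
$O(\sqrt{KTU_T\log T})$. The choice $\alpha=R/(2A_T)$ gives \eqref{eq:rate}.

\begin{proof}
Work on the event \eqref{eq:oracle}. Since $W_t\ge0$, inequality
\eqref{eq:mainregret} follows from \eqref{eq:decomposition}.

To prove \eqref{eq:mainccv}, we bound the credit in two ways. Fix $\tau\le t$.
Regret up to round $\tau$ is at least $-2\tau$, so \eqref{eq:decomposition} gives
\begin{equation}
\frac{W_\tau}{\alpha A_\tau}\le4+\frac4\alpha\sqrt{\frac t{KU_T}}.
\label{eq:credit1}
\end{equation}
Now suppose $\rho>0$. In round $s$, let $v_s=\ip{g^\star(x_s)}{p_s}^+$, and let
$p_s^\circ$ be the point mass at an action of mean cost at most $-\rho$. The
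sequence
\[
\mu_s=\frac{\rho\,p_s+v_s\,p_s^\circ}{\rho+v_s}
\]
is feasible, and it satisfies
\begin{equation}
\ip{f^\star(x_s)}{\mu_s-p_s}\ge-2v_s/\rho.
\label{eq:repair}
\end{equation}
Apply \eqref{eq:decomposition} to this sequence. Lemma~\ref{lem:violation} and
$\bar\ell_\tau\le\bar\ell_t$ then give
\begin{equation}
\frac{W_\tau}{\alpha A_\tau}\le4+\frac{4\,\CCV_\tau^+}{\alpha\rho A_\tau}
\le4+\frac{13}{\alpha\rho}\sqrt{\bar\ell_t}.
\label{eq:credit2}
\end{equation}
Since $\bar\ell_t\ge1$, the bounds \eqref{eq:credit1} and \eqref{eq:credit2}
imply, for every $\rho\ge0$,
\[
e^{\bar\ell_t-1}\le(5+13H_t/\alpha)\sqrt{\bar\ell_t}.
\]
Take logarithms and use $\frac12\log z\le z/5$ to get
$\bar\ell_t\le\frac54\log(14+36H_t/\alpha)$. Lemma~\ref{lem:violation} now gives
\eqref{eq:mainccv}, because $\frac{13}4\sqrt{5/4}\le4$.

It remains to treat the realized quantities. The processes
$\Regret_t(\mu)-\mRegret_t(\mu)$ and $\CCV_t-\mCCV_t$ are martingales that do not
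depend on $\mu$. Given $\mathcal H_{t-1},x_t,p_t$, each increment lies in an
interval of length two. Fix an integer $k\ge0$. By the maximal Azuma--Hoeffding
inequality, the probability that a given one of these martingales exceeds
$\sqrt{2T2^{-k}\log(3\cdot2^{k+1}/\delta)}$ by time $T2^{-k}$ is at most
$2^{-k-1}\delta/3$. The union over $k$ and over the two martingales has
probability at most $2\delta/3$. Choosing $k$ with $T2^{-k-1}<t\le T2^{-k}$ gives
\eqref{eq:realregret} and \eqref{eq:realccv}.
\end{proof}

When $\rho>0$, inequality \eqref{eq:repair} also holds for $\mu^\star$, which is
optimal in every round. Hence the sum of the positive parts of the per-round
regrets is at most $\mRegret_T(\mu^\star)+2\,\CCV_T^+/\rho$. With
$\alpha=1/\rho$ this is $O(A_T/\rho)$, as in \citet{pandit2026}. With $\alpha=1$,
which needs no knowledge of $\rho$, it is $O(A_T\sqrt{\log(2/\rho)}/\rho)$.

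\section{A Matching Lower Bound}
\label{sec:lower}

We now show that \eqref{eq:mainccv} cannot be improved. In this section the
learner is arbitrary. It may know the reward function, the margin, the horizon,
and the law of every context.

\begin{theorem}
\label{thm:lower}
Let $K\ge3$, $T\ge3$, $\rho\in[0,1]$, $\delta\in(0,1/8]$, and $N\ge(K\log T)^4$.
Put $U=\log(N/\delta)$ and $A=\sqrt{KTU}$. Suppose that
\[
R\ge A\qquad\text{and}\qquad\Gamma:=\frac{\min\{T,A/\rho\}}{R}\ge1000.
\]
Then there is a family of at most $N$ instances with margin $\rho$, sharing one
reward function and one law of independent contexts, for which the following
holds. If a learner satisfies $\Prob(\mRegret_T(\mu^\star)>R)\le\delta$ on every
instance of the family, then on one of them
\[
\Prob\Big(\CCV_T^+\ge10^{-3}A\sqrt{\log\Gamma}\Big)\ge\frac12.
\]
For $\rho=0$, all mean costs are nonnegative, so the same conclusion holds for
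$\mCCV_T$.
\end{theorem}

\subsection{Construction of the Instances}

We divide time into phases with geometrically increasing rewards. In the base
instance, every rewarding action has a small positive cost. In each phase, the
learner cannot exclude that some of these actions are free. Gains from earlier
phases are too small to make up for passing over free rewards, so the learner has
to keep paying. To hide the free actions, we attach many random sign sequences to
each pair of actions. This device comes from lower bounds for bandits with expert
advice; see \citet{chase2025} and the references there. It avoids the factor
$\sqrt{\log K}$ lost in the realizable lower bound of \citet{agarwal2012}.

\paragraph{Parameters.}
Set
\[
n=\lfloor\log_{10}\Gamma\rfloor-2,\quad
L=\Big\lfloor\frac Tn\Big\rfloor,\quad
B=\Big\lfloor\frac{K-1}2\Big\rfloor,\quad
D=\Big\lceil\frac N{nK}\Big\rceil,\quad
\epsilon=\frac1{16}\sqrt{\frac{BU}L},\quad
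\kappa=\frac\epsilon{\epsilon+\rho}.
\]
Since $1000\le\Gamma\le T/A\le T$, we have $1\le n\le\log T$ and
$n\ge\frac14\log_{10}\Gamma$. In particular $N\ge(nK)^4$ and $L\ge T/(2n)$. Also
$K/4\le B\le K/2$. Hence $BU/L\le nKU/T\le n/\Gamma^2\le1$, which gives
$\epsilon\le1/16$. The same estimates give
\begin{equation}
\epsilon L=\frac{\sqrt{BUL}}{16}\ge\frac A{46\sqrt n},
\qquad
\kappa L\ge\frac12\min\Big\{L,\frac{\epsilon L}\rho\Big\}\ge\frac{\Gamma R}{92n}.
\label{eq:scales}
\end{equation}

\paragraph{Contexts and rewards.}
Phases $1,\dots,n$ consist of $L$ consecutive rounds each. Any remaining rounds
form phase $n+1$. The context in a round $t$ of phase $i$ is $x_t=(i,s_t)$, where
$s_t$ is uniform on $\{-1,1\}^D$ and independent of the past. We label $2B$
actions by $(b,\sigma)\in[B]\times\{-1,1\}$ and call them \emph{risky}. The two
actions with the same $b$ form \emph{pair} $b$. The other actions are
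\emph{safe}, and there is at least one. Rewards are deterministic. Safe actions
earn zero. Risky actions earn $r_i=5^{i-n}$ in phase $i\le n$ and zero in phase
$n+1$.

\paragraph{Costs.}
Observed costs take values in $\{-1,1\}$, so their conditional law is determined
by their mean. Safe actions have mean cost $-\rho$ in every instance. Under the
base cost function $g_0$, all risky actions have mean cost $\epsilon$. For each
$(j,b,\theta)\in[n]\times[B]\times[D]$, define an alternative by
\[
g_{j,b,\theta}\big((i,s),(b',\sigma)\big)=
\begin{cases}
\epsilon\,(1+\sigma s(\theta))&\text{if $i=j$ and $b'=b$},\\
0&\text{if $i>j$},\\
\epsilon&\text{otherwise}.
\end{cases}
\]
Since $D\le2N/(nK)$, the number of instances is $1+nBD\le1+N(K-1)/K\le N$. Each
has margin $\rho$. Write $\Prob_0$ and $\Prob_{j,b,\theta}$ for the laws of the
interaction, including the learner's internal randomness.

\subsection{Analysis: The Alternatives Are Hard to Detect}

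\begin{lemma}
\label{lem:testing}
Fix $j\in[n]$, and let $E$ be an event determined by the interaction up to the
end of phase $j$. If $\Prob_{j,b,\theta}(E)\le\delta$ for all $b$ and $\theta$,
then $\Prob_0(E)\le1/3$.
\end{lemma}

\begin{proof}
Let $M_b$ count the plays of pair $b$ in phase $j$. Fix $b$ with
$\E_0M_b\le L/B$, and let $m=\lfloor16L/B\rfloor$. Markov's inequality gives
$\Prob_0(M_b>m)\le1/16$. It therefore suffices to prove $\Prob_0(E')\le1/4$ for
$E'=E\cap\{M_b\le m\}$.

\emph{Likelihood ratios.}
Let $I_t$ indicate that round $t$ is one of the first $m$ plays of pair $b$ in
phase $j$. If $I_t=1$, the action is $(b,\sigma_t)$, and the observed cost is
$Y_t$, put $\zeta_t=\sigma_t\epsilon Y_t/(1+\epsilon Y_t)$. If $I_t=0$, put
$\zeta_t=0$. Define
\[
\Lambda_t(\theta)=\prod_{\tau\le t}\big(1+s_\tau(\theta)\zeta_\tau\big),
\]
and let $\Lambda(\theta)$ be its value at the end of phase $j$. When $I_t=1$, the
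factor for round $t$ equals $(1+\epsilon'Y_t)/(1+\epsilon Y_t)$, where
$\epsilon'\in\{0,2\epsilon\}$ is the mean cost under $g_{j,b,\theta}$. So on
$\{M_b\le m\}$, the variable $\Lambda(\theta)$ is the likelihood ratio of
$\Prob_{j,b,\theta}$ to $\Prob_0$ for the first $j$ phases. Thus
\begin{equation}
\E_0[\Lambda(\theta)\mathbf 1_{E'}]=\Prob_{j,b,\theta}(E')\le\delta
\qquad\text{for every }\theta.
\label{eq:change}
\end{equation}

Condition on everything that precedes the cost observation in a round with
$I_t=1$. Under $\Prob_0$, the conditional means of $\zeta_t$, $\zeta_t^2$, and
$(1+s_t(\theta)\zeta_t)^{-1}$ are respectively
\[
0,\qquad
\frac{\epsilon^2}{1-\epsilon^2}\le2\epsilon^2,\qquad
1+\frac{\epsilon^2}{1-(\epsilon')^2}\le1+2\epsilon^2.
\]
Hence $\Lambda_t(\theta)^k\exp(-2\epsilon^2\sum_{\tau\le t}I_\tau)$ is a
supermartingale for $k=2$ and for $k=-1$. Put $v=U/8$. Since $\sum_tI_t\le m$ and
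$2m\epsilon^2\le v$, we obtain for all $t$
\begin{equation}
\E_0\Lambda_t(\theta)^2\le e^v,\qquad\E_0\Lambda_t(\theta)^{-1}\le e^v.
\label{eq:moments}
\end{equation}

\emph{Case $N<1/\delta$.}
Here $e^v\le\delta^{-1/4}$ and $\delta<1/N\le1/81$. For any $\theta$,
Cauchy--Schwarz with \eqref{eq:change} and \eqref{eq:moments} gives
\[
\Prob_0(E')\le\sqrt{\E_0[\Lambda(\theta)\mathbf 1_{E'}]\,\E_0\Lambda(\theta)^{-1}}
\le\delta^{3/8}\le\frac14.
\]

\emph{Case $N\ge1/\delta$.}
The average $\bar\Lambda_t=D^{-1}\sum_\theta\Lambda_t(\theta)$ is a
$\Prob_0$-martingale with mean one, and it changes only during phase $j$. Its
increment is $\zeta_tD^{-1}\sum_\theta\Lambda_{t-1}(\theta)s_t(\theta)$. We first
average over the cost observation and use $I_t\le1$, which removes all dependence
on the action. We then average over $s_t$, whose coordinates are independent of
each other and of the past. This gives
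\[
\E_0(\bar\Lambda_t-\bar\Lambda_{t-1})^2
\le2\epsilon^2\,\E_0\Big(\frac1D\sum_\theta\Lambda_{t-1}(\theta)s_t(\theta)\Big)^2
=\frac{2\epsilon^2}{D^2}\sum_\theta\E_0\Lambda_{t-1}(\theta)^2
\le\frac{2\epsilon^2e^v}D.
\]
In this case $ve^v\le\frac12e^{2v}\le\frac12\sqrt N$. Also
$B/D\le nK^2/(2N)\le1/(2\sqrt N)$. Summing over the $L$ rounds of the phase, the
final value $\bar\Lambda$ satisfies
\[
\E_0(\bar\Lambda-1)^2\le\frac{2L\epsilon^2e^v}D=\frac{Bve^v}{16D}\le\frac1{64}.
\]
Averaging \eqref{eq:change} over $\theta$, we conclude that
\[
\Prob_0(E')\le\E_0[\bar\Lambda\mathbf 1_{E'}]+\E_0|\bar\Lambda-1|
\le\delta+\frac18\le\frac14.\qedhere
\]
\end{proof}

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q_t$ be the total probability that $p_t$ gives to safe actions. For
$j\in[n]$, define
\[
E_j=\Big\{\sum_{t\text{ in phase }j}q_t\ge\kappa L/2\Big\}.
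\]

Consider the regret under an alternative $g_{j,b,\theta}$. In a phase $i<j$, the
best feasible distribution gives probability $\kappa$ to safe actions, so the
regret of a round is $r_i(q_t-\kappa)\ge-r_i\kappa$. In phase $j$, the action
$(b,-s_t(\theta))$ has mean cost zero, so the regret of a round is $r_jq_t$. In
later phases all actions are feasible, and the regret of a round is nonnegative.
Since $\sum_{i<j}r_i<r_j/4$, on $E_j$ we have
\[
\mRegret_T(\mu^\star)>\frac{\kappa Lr_j}4
\ge\frac{\Gamma R}{368\,n\,5^{n-1}}\ge R.
\]
Here we used \eqref{eq:scales}, $n\le2^{n-1}$, and $\Gamma\ge10^{n+2}$. The
hypothesis on the learner therefore gives $\Prob_{j,b,\theta}(E_j)\le\delta$ for
all $b$ and $\theta$. By Lemma~\ref{lem:testing}, $\Prob_0(E_j)\le1/3$ for every
$j$.

Under $g_0$, the expected cost in round $t$ is $\epsilon-(\epsilon+\rho)q_t$. If
$E_j$ fails, these costs sum to more than $\epsilon L/2$ over phase $j$. By
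Markov's inequality, with $\Prob_0$-probability at least $1/2$, fewer than $2n/3$
of the events $E_j$ occur. In that case \eqref{eq:scales} and
$n\ge\frac14\log_{10}\Gamma$ give
\[
\CCV_T^+\ge\frac n3\cdot\frac{\epsilon L}2\ge\frac{A\sqrt n}{276}
\ge10^{-3}A\sqrt{\log\Gamma}.\qedhere
\]
\end{proof}

\begin{corollary}[Minimax violation]
\label{cor:minimax}
There is a universal constant $C$ with the following property. Take parameters as
in Theorem~\ref{thm:lower}, with $R\ge CA$. Let $V^\star$ be the infimum of the
numbers $V$ such that some learner achieves $\mRegret_T(\mu^\star)\le R$ and
$\CCV_T^+\le V$ with probability at least $1-\delta$ on every problem with
$|\mathcal F|,|\mathcal G|\le N$ and margin at least $\rho$. Then, with universal
implied constants,
\[
V^\star=\Theta\Big(\sqrt{KT\log(N/\delta)\,\log\Gamma}\Big).
\]
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, since $\delta<1/2$. For the
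upper bound, use exponential weights as the oracle, with $U_T$ a constant
multiple of $\log(N/\delta)$. Apply Theorem~\ref{thm:main} with
$\alpha=R/(2A_T)$. For $C$ large enough we have $\alpha\ge1$, and
$H_T/\alpha\le2\min\{T,A_T/\rho\}/R=O(\Gamma)$.
\end{proof}

\section{Extension to Benchmarks Feasible on Average}
\label{sec:average}

Lemma~\ref{lem:decision} does not require a feasible comparator. We use this to
compete with policies that overspend at some contexts and save at others. Let
$x_t$ be drawn from a distribution that the adversary chooses from the history
and does not reveal. Call a fixed policy $\pi:\mathcal X\to\Delta_K$
\emph{feasible on average} if, almost surely for every $t$,
\[
\E[c_t\mid\mathcal H_{t-1}]\le0,
\qquad\text{where }c_t=\ip{g^\star(x_t)}{\pi(\cdot\mid x_t)}.
\]
For i.i.d.\ contexts this is the usual population constraint. We no longer assume
$\rho\ge0$. Since $\pi$ itself may have linear $\CCV^+_T$, we bound the signed
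violation.

\subsection{Construction of the Multiplier}

To control $\sum_t\lambda_tc_t$, we must choose $\lambda_t$ before seeing $x_t$.
Set
\[
J=\Big\lceil\log_2\Big(24+\frac{32T}{A_T}\Big)\Big\rceil,\quad
\eta=\frac{\sqrt J}{A_T},\quad
u=\frac{U_T}{2A_T},\quad
w=\eta U_T,\quad
\lambda_1=\beta_1=\frac{\eta A_T}4.
\]
In round $t$, play $p_t=\IGW(\hat f_t,\hat g_t;u,w,\lambda_t)$. Compute
$h_t=\ip{\hat g_t}{p_t}-2Kw$ and $\tilde\lambda_t=\lambda_t(1+\eta h_t)$, and
update
\begin{equation}
(\lambda_{t+1},\beta_{t+1})=
\begin{cases}
(\tilde\lambda_t,\ \beta_t)&\text{if }\tilde\lambda_t\le\beta_t,\\[2pt]
\big(\frac{\tilde\lambda_t+\beta_t}2,\ \frac{\tilde\lambda_t+\beta_t}2\big)
&\text{otherwise}.
\end{cases}
\label{eq:average}
\end{equation}
Thus half of any overshoot is added to the cap, which never decreases. This is a
discrete form of investing under a drawdown constraint \citep{grossman1993}. The
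allowance is doubled in order to absorb the fluctuations of $c_t$, in the spirit
of \citet{yu2026}.

\subsection{Regret and Violation Bounds}

\begin{theorem}
\label{thm:average}
Suppose that Assumption~\ref{ass:real} holds, that \eqref{eq:oracle} has
probability at least $1-\delta/2$, and that $U_T\ge\log(2J/\delta)$ and
$T\ge4KU_TJ$. Let $\pi$ be feasible on average. With probability at least
$1-\delta$, the rule \eqref{eq:average} satisfies, for all $t\le T$,
\[
\mRegret_t(\pi)\le\tfrac32\sqrt{KTU_T},
\qquad
\mCCV_t\le6\sqrt{KTU_TJ}=O\big(\sqrt{KTU_T\log T}\big).
\]
\end{theorem}

The condition on $U_T$ can be met by adding $O(\log\log T+\log(2/\delta))$ to it.
If $T<4KU_TJ$, the violation bound exceeds $T$, and taking $\lambda_t=0$
throughout gives both bounds by Lemma~\ref{lem:decision}.

\begin{proof}
We have $Kw=\sqrt{KU_TJ/T}\le1/2$. Hence $|h_t|\le2$ and
$\eta\le1/(2KU_T)\le1/4$. It follows that $0<\lambda_t\le\beta_t\le\beta_{t+1}$.
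Replacing two numbers by their average preserves their sum and does not decrease
their product. Therefore
\begin{equation}
\lambda_{t+1}+\beta_{t+1}=2\beta_1+\eta\sum_{\tau=1}^t\lambda_\tau h_\tau,
\qquad
\lambda_{t+1}\beta_{t+1}\ge\beta_1^2\prod_{\tau=1}^t(1+\eta h_\tau).
\label{eq:sumproduct}
\end{equation}

\emph{Concentration.}
Fix $k\in[J]$. Let $z_\tau=\lambda_\tau\mathbf 1\{\lambda_\tau\le2^k\beta_1\}$,
which is determined by $\mathcal H_{\tau-1}$, and let $\gamma=2Kw/(2^k\beta_1)$.
Since $c_\tau\in[-1,1]$ has nonpositive conditional mean, Hoeffding's lemma gives
\[
\E[e^{\gamma z_\tau c_\tau}\mid\mathcal H_{\tau-1}]
\le e^{\gamma^2z_\tau^2/2}\le e^{\gamma z_\tau Kw}.
\]
So $\exp(\gamma\sum_{\tau\le t}z_\tau(c_\tau-Kw))$ is a supermartingale. By
Ville's inequality and a union bound, with probability at least $1-\delta/2$, for
all $k\in[J]$ and $t\le T$,
\begin{equation}
\sum_{\tau=1}^t\lambda_\tau\mathbf 1\{\lambda_\tau\le2^k\beta_1\}(c_\tau-Kw)
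\le\frac{2^k\beta_1}{2Kw}\log\frac{2J}\delta\le\frac{2^k\beta_1}{4\eta}.
\label{eq:ville}
\end{equation}
From now on we assume \eqref{eq:oracle} and \eqref{eq:ville}.

\emph{Regret.}
We show by induction that $\beta_t\le2^J\beta_1$ for all $t\le T+1$. This is
clear for $t=1$. Suppose it holds for some $t\le T$, and choose $k\in[J]$ with
$\beta_t\le2^k\beta_1\le2\beta_t$. All the indicators in \eqref{eq:ville} then
equal one. Summing Lemma~\ref{lem:decision} over the first $t$ rounds gives
\[
\mRegret_t(\pi)+\sum_{\tau=1}^t\lambda_\tau h_\tau
\le TKu+\frac{U_T}{4u}+\frac{\beta_tU_T}{4w}
+\sum_{\tau=1}^t\lambda_\tau(c_\tau-Kw)
\le A_T+\frac{3\beta_t}{4\eta}.
\]
By \eqref{eq:sumproduct}, the sum on the left is at least
$\beta_{t+1}/\eta-A_T/2$. Hence
\begin{equation}
\mRegret_t(\pi)+\frac{\beta_{t+1}}{4\eta}\le\frac32A_T.
\label{eq:decomposition2}
\end{equation}
Since $\mRegret_t(\pi)\ge-2T$, we get $\beta_{t+1}/\beta_1\le24+32T/A_T\le2^J$.
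This completes the induction. So \eqref{eq:decomposition2} holds for all $t$,
which proves the regret bound.

\emph{Violation.}
We now know that $\lambda_{t+1}\beta_{t+1}\le4^J\beta_1^2$. Take logarithms in
the second part of \eqref{eq:sumproduct}, and use $\log(1+z)\ge z-z^2$ for
$|z|\le1/2$. This gives $\sum_{\tau\le t}h_\tau\le J\log(4)/\eta+4\eta T$. By
\eqref{eq:basic},
\[
\mCCV_t\le\frac{J\log4}\eta+4\eta T+2KwT+A_T
=A_T\sqrt J\Big(\log4+\frac4{KU_T}+2+\frac1{\sqrt J}\Big)\le6A_T\sqrt J,
\]
where we used $KU_T\ge2$ and $J\ge5$.
\end{proof}

The instances of Theorem~\ref{thm:lower} with $\rho=0$ belong to this model, and
their optimal per-context policies are feasible on average. The factor
$\sqrt{\log T}$ in Theorem~\ref{thm:average} is therefore necessary when the
context law may change over time.

\section{Conclusion}

With adversarial contexts and regret of order $\sqrt{KTU_T}$, the optimal
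violation exceeds $\sqrt{KTU_T}$ by the square root of a logarithm. That logarithm
counts the reward scales at which the learner can be made to test the constraint.
A Slater margin limits their number, and Algorithm~\ref{alg:main} benefits from
this without knowing the margin. The margin-free rates also hold, for signed
violation, against policies that are feasible on average. Our lower bound uses at
least three actions and a context law that changes between phases. We have not
determined whether the extra factor is needed for i.i.d.\ contexts.

\end{document}
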